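# Finding Robust Nash Equilibria in Near-Optimal Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a robust game, each player knows her opponent's mixed action only up to an uncertainty set, typically through a linear message, and maximizes her worst-case payoff. For two players with $n$ actions and arbitrary linear messages, we find an $\varepsilon$-robust Nash equilibrium in expected time $n^{\widetilde O(\log n/\varepsilon^2)}$. Up to lower-order factors in the exponent, this is the Lipton–Markakis–Mehta bound for games without uncertainty, which is essentially optimal under the exponential time hypothesis for PPAD.

The classical route to this bound is closed, because we show that the Lipton–Markakis–Mehta support bound is false for robust games. Supports of size $O(\log^2 n/\varepsilon^2)$ suffice for every continuous structure of uncertainty, and the exponent of $\log n$ cannot be lowered, even for linear messages. The upper bound follows from a sparse version of Kakutani's theorem.

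**Keywords:** Robust game; Approximate equilibria; Sparse fixed points

## 1. Introduction.

A decision maker who cannot single out a prior may evaluate each choice against the worst prior she considers possible (Gilboa and Schmeidler, 1989). When several such agents interact, one obtains robust games (Aghassi and Bertsimas, 2006) and games with partially specified probabilities (Lehrer, 2012). Equilibria exist under weak continuity assumptions (Perchet, 2014), so the main issue is to compute them.

Perchet (2020) studied this question when each player observes a linear image of her opponent's mixed action. He reduced the problem to a bi-matrix game for *semi-standard* messages with a kernel of fixed dimension, and adapted the Lemke–Howson algorithm to non-degenerate games with general messages. The underlying question is how much harder uncertainty makes the computation of equilibria.

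Exact computation is PPAD-hard already for bi-matrix games (Chen et al., 2009). The main positive result for those games concerns approximation. They have $\varepsilon$-equilibria supported on $O(\log n/\varepsilon^2)$ actions, and one can be found in time $n^{O(\log n/\varepsilon^2)}$ (Lipton et al., 2003). The proof samples from an exact equilibrium. It breaks down in robust games, where removing a single action of tiny weight can change the opponent's uncertainty completely. We show that the running time survives, although the support bound does not.

### Main results and organization of the paper.

Section 2 describes the model, and Section 3 shows why sampling fails.

Section 4 contains our main result (Theorem 7). For arbitrary linear messages, a randomized algorithm that never errs finds an $\varepsilon$-robust Nash equilibrium in expected time
$$n^{O\left(\frac{\log n}{\varepsilon^2}\,\log^2\frac{\log n}{\varepsilon}\right)}$$
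times a polynomial in the input length. No semi-standard structure, bound on the kernels or non-degeneracy is assumed. The method applies to all uncertainty mappings with a closed convex graph.

Section 5 determines the size of supports. Every continuous robust game has an $\varepsilon$-equilibrium on $O(\log^2n/\varepsilon^2)$ actions (Corollary 9), and this is tight for constant $\varepsilon$ (Proposition 11). With linear messages, $(\log n)^{2-o(1)}$ actions can be necessary at accuracy $\Theta((\log\log n)^{-2})$ (Theorem 12). At that accuracy, bi-matrix games need only $(\log n)^{1+o(1)}$ actions.

The longer proofs are in Appendix A.

### Links with the existing literature.

Besides the reduction of Perchet (2020), membership in PPAD is known for concave games (Papadimitriou et al., 2023) and for games with Wasserstein uncertainty (Lanzetti et al., 2025). Sampling extends to payoffs with small Lipschitz constants (Deligkas et al., 2020), a property that robust payoffs lack. We know of no earlier subexponential approximation scheme for general linear messages.

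Lower bounds for bi-matrix games apply to robust games. Under the exponential time hypothesis for PPAD, some constant accuracy requires time $n^{(\log n)^{1-o(1)}}$ (Rubinstein, 2016). Using also PCP for PPAD, Golowich (2026) obtains $n^{(\log n/\varepsilon^2)^{1-o(1)}}$ for vanishing $\varepsilon=\omega(n^{-1/2})$. With the hypothesis understood for randomized algorithms, Theorem 7 matches both bounds.

Our sparse Kakutani theorem is a fixed point counterpart of the approximate Carathéodory theorem (Althöfer, 1994; Barman, 2015). Its product of two logarithms is that of the inequality of Figiel et al. (1977). The closest results are the topological form of that inequality (Frick et al., 2026) and the bound of Zhang (2026) on the list replicability of sign matrices. We borrow from Frick et al. the idea of bounding Morse indices by the trace of a Hessian. Here it is used to deform the diagonal of a product of simplices, which gives a fixed point theorem.

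## 2. Two-player robust games and their approximate equilibria.

**Payoff mappings.** The action sets $\mathcal A$ and $\mathcal B$ have cardinalities $A,B\le n$, where $n\ge3$. The sets of mixed actions are $\mathcal X=\Delta(\mathcal A)$ and $\mathcal Y=\Delta(\mathcal B)$. The payoffs $u,v:\mathcal A\times\mathcal B\to[0,1]$ are extended bilinearly. Logarithms are natural, $H$ is the Shannon entropy, and $\varepsilon\in(0,1/2]$.

**Uncertainty mappings.** When player 2 uses $y$, player 1 considers possible all mixed actions in a non-empty compact set $\mathcal P(y)\subset\mathcal Y$. Player 2 has similar sets $\mathcal Q(x)\subset\mathcal X$. The robust payoffs are
$$\underline u(x,y)=\min_{z\in\mathcal P(y)}u(x,z),\qquad \underline v(x,y)=\min_{z\in\mathcal Q(x)}v(z,y).$$
Each is concave in the player's own mixed action. We write $\mathrm{BR}_1(y)$ and $\mathrm{BR}_2(x)$ for the sets of maximizers.

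**Definition 1** *A robust game is*

- continuous *if $\underline u$ and $\underline v$ are continuous;*
- convex *if $\mathcal P$ and $\mathcal Q$ have closed convex graphs;*
- linear *if $\mathcal P(y)=\{z\in\mathcal Y:\mathbf Mz=\mathbf My\}$ and $\mathcal Q(x)=\{z\in\mathcal X:\mathbf Nz=\mathbf Nx\}$ for some matrices $\mathbf M,\mathbf N$.*

Linear games are the model of Perchet (2020). They are convex, and so are games whose uncertainty sets are balls of fixed radius for a norm, a Wasserstein distance or the Kullback–Leibler divergence. In computational statements, a linear game is given by the rational matrices $u,v,\mathbf M,\mathbf N$.

**Definition 2** *A pair $(x,y)$ is an $\varepsilon$-robust Nash equilibrium, or $\varepsilon$-equilibrium, if both regrets $\max_{x'}\underline u(x',y)-\underline u(x,y)$ and $\max_{y'}\underline v(x,y')-\underline v(x,y)$ are at most $\varepsilon$.*

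In a linear game, regrets can be computed by linear programming, because the minimax theorem gives $\max_x\underline u(x,y)=\min_{z\in\mathcal P(y)}\max_au(a,z)$.

**Regularity of robust payoffs.** Let $\|w\|_u=\max_{b}|\langle u(\cdot,b),w\rangle|$ for $w\in\mathbb R^{\mathcal A}$. In every robust game,
$$|\underline u(x,y)-\underline u(x',y)|\le\|x-x'\|_u.\tag{1}$$
Dependence on the opponent's action requires a much finer notion. Two mixed actions $y,y'$ are *$\delta$-close* if $y'\ge(1-\delta)y$ and $y\ge(1-\delta)y'$ coordinatewise.

**Lemma 3** *Convex games are continuous. In a convex game, if $(x,y)$ is an $\varepsilon$-equilibrium and $x',y'$ are $\delta$-close to $x,y$, then $(x',y')$ is an $(\varepsilon+3\delta)$-equilibrium.*

**Proof:** If $y'\ge(1-\delta)y$, then $y'=(1-\delta)y+\delta w$ for some $w\in\mathcal Y$. Hence $\mathcal P(y')\supset(1-\delta)\mathcal P(y)+\delta\mathcal P(w)$, and $\underline u(\cdot,y')\le\underline u(\cdot,y)+\delta$. This gives upper semi-continuity in $y$. The closed graph gives lower semi-continuity, and (1) then gives joint continuity.

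For $\delta$-close actions we obtain $|\underline u(\cdot,y')-\underline u(\cdot,y)|\le\delta$. Also $\underline u(x',y)\ge(1-\delta)\underline u(x,y)$, because $u\ge0$. So the regret of player 1 grows by at most $3\delta$. The same holds for player 2. □

## 3. A warm-up: why sampling fails

**Example 1** Let $\mathcal B=\{0,1,\dots,k\}$, with $\mathbf M(b)=\mathbf e_b\in\mathbb R^k$ for $b\ge1$ and $\mathbf M(0)=(1/k,\dots,1/k)$. Player 2 always gets 0. Player 1 has a safe action that pays $1/2$, and a risky action that pays 0 against action 0 and 1 otherwise.

If $y$ is supported in $\{1,\dots,k\}$, the robust payoff of the risky action is $1-k\min_{b\ge1}y_b$. The safe action and the uniform distribution on $\{1,\dots,k\}$ therefore form an equilibrium. Against the empirical distribution of any sample of size less than $k$, the safe action has regret $1/2$.

By (1), a logarithmic sample of a mixed action serves its owner as well as the action itself. To preserve the opponent's payoffs through Lemma 3, however, every coordinate must be known up to a factor $1\pm\varepsilon$. The simplex has no small net in that sense. We will move it continuously, and almost without changing payoffs, into a subset whose points can be guessed to this precision.

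## 4. Computation of approximate robust Nash equilibria

### 4.1. A regularization mapping

We describe the construction for player 1. Let $\mathcal C$ be the family of the $2B$ vectors $\pm u(\cdot,b)$. Given $\beta,\eta>0$, put $D=\beta/\eta$ and define
$$S(w)=\frac1\beta\log\Big(\frac1{2B}\sum_{c\in\mathcal C}e^{\beta\langle c,w\rangle}\Big),\qquad R(x)=\mathop{\arg\min}_{p\in\mathcal X}\ \big\{S(x-p)-\eta H(p)\big\}.$$
The objective is strictly convex, so $R:\mathcal X\to\mathcal X$ is well defined and continuous. The minimizer has full support, and the first-order condition reads
$$R(x)_a\propto e^{\theta_a/\eta},\qquad\text{where }\ \theta=\sum_c\lambda_c\,c,\quad\lambda\in\Delta(\mathcal C),\quad\lambda_c\propto e^{\beta\langle c,\,x-R(x)\rangle}.\tag{2}$$

The first property of $R$ is that iterating it costs little payoff.

**Lemma 4** *For all $x\in\mathcal X$ and $t\ge1$, $\ \|x-R^t(x)\|_u\le\eta\log n+t\log(2n)/\beta$.*

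**Proof:** We have $S(0)=0$ and $\|w\|_u\le S(w)+\log(2n)/\beta$. Comparing the minimizer with $p=x$ gives
$$\|x-R(x)\|_u\le\eta\big(H(R(x))-H(x)\big)+\log(2n)/\beta.$$
Sum this along the orbit of $x$. The entropies telescope. □

The second property is that $R$ turns coarse approximations into fine ones.

**Lemma 5** *Let $x\in\mathcal X$.*

*i) If $\hat x$ is the empirical distribution of $k$ independent draws from $x$, then $\mathbb E\,\mathrm{KL}(R(x)\|R(\hat x))\le D/(8k)$.*

*ii) For every $\hat x\in\mathcal X$ and $a\in\mathcal A$, $\ |\log R(\hat x)_a-\log R(x)_a|\le2D\|\hat x-x\|_1$.*

**Proof:** Let $p=R(x)$ and $\hat p=R(\hat x)$, and let $\lambda,\theta$ and $\hat\lambda,\hat\theta$ be given by (2). Write $J(p,\hat p)=\mathrm{KL}(p\|\hat p)+\mathrm{KL}(\hat p\|p)=\langle\hat p-p,\log\hat p-\log p\rangle$. By (2),
$$\eta J(p,\hat p)=\langle\hat\theta-\theta,\hat p-p\rangle,\qquad \tfrac1\beta J(\lambda,\hat\lambda)=\langle\hat\theta-\theta,(\hat x-x)-(\hat p-p)\rangle .$$
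Adding the two identities,
$$\eta J(p,\hat p)+\tfrac1\beta J(\lambda,\hat\lambda)=\langle\hat\theta-\theta,\hat x-x\rangle.\tag{3}$$

For i), the variational formula for relative entropy gives
$$\beta\langle\hat\theta,\hat x-x\rangle\le\mathrm{KL}(\hat\lambda\|\lambda)+\log\sum_c\lambda_ce^{\beta\langle c,\hat x-x\rangle}.$$
Substituting in (3),
$$\eta\,\mathrm{KL}(p\|\hat p)\le\frac1\beta\log\sum_c\lambda_ce^{\beta\langle c,\hat x-x\rangle}-\langle\theta,\hat x-x\rangle .$$
The vectors $\lambda$ and $\theta$ are not random, so the last term has mean zero. The entries of each $c$ lie in an interval of length one, so Hoeffding's lemma gives $\mathbb Ee^{\beta\langle c,\hat x-x\rangle}\le e^{\beta^2/(8k)}$. By Jensen's inequality, the right-hand side has mean at most $\beta/(8k)$.

For ii), Pinsker's inequality and (3) give $\|\hat\lambda-\lambda\|_1^2\le\beta\|\hat\lambda-\lambda\|_1\|\hat x-x\|_1$. Hence $\|\hat\theta-\theta\|_\infty\le\beta\|\hat x-x\|_1$, and (2) concludes. □

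The key step is that knowledge of $x$ up to divergence $\rho$ lets us guess $R(x)$ up to divergence $\rho/2$, at a price that does not grow as $\rho$ decreases. Indeed, about $D/\rho$ draws from $x$ are needed, and each costs $\rho$ to imitate. Paying for draws by relative entropy is a standard idea (see Harsha et al., 2010).

**Lemma 6** *Suppose that $\mathrm{KL}(x\|z)\le\rho$. Let $\hat z$ be the empirical distribution of $k=\lceil D/(2\rho)\rceil$ independent draws from $z$. Then*
$$\mathbb P\big[\mathrm{KL}(R(x)\|R(\hat z))\le\rho/2\big]\ge\tfrac14e^{-D-2\rho}.$$

**Proof:** Let $E\subset\mathcal A^k$ be the event in question. By Lemma 5 i) and Markov's inequality, $x^{\otimes k}(E)\ge1/2$. The data processing inequality gives
$$k\rho\ge\mathrm{KL}(x^{\otimes k}\|z^{\otimes k})\ge\tfrac12\log\frac1{z^{\otimes k}(E)}-\log2 .$$
Finally, $2k\rho\le D+2\rho$. □

### 4.2. The algorithm

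Set
$$\eta=\frac{\varepsilon}{4\log n},\qquad\beta=\frac{4(T+1)\log(2n)}{\varepsilon},\qquad\text{so that}\quad D=\frac{16(T+1)\log n\,\log(2n)}{\varepsilon^2},$$
where $T$ is the least positive integer for which $2D\sqrt{2^{1-T}\log n}\le\varepsilon/16$. Then $T=O(\log(\log n/\varepsilon))$. Put $\rho_t=2^{-t}\log n$.

**One trial.** Player 1 proceeds as follows.

1. Let $z_0$ be uniform on $\mathcal A$.
2. For $t=0,\dots,T-1$, draw $\lceil D/(2\rho_t)\rceil$ actions from $z_t$, form their empirical distribution $\hat z_t$, and set $z_{t+1}=R(\hat z_t)$.
3. Output $R(z_T)$.

Player 2 does the same independently, with the mapping built from $v$. A trial does not use the uncertainty mappings at all.

**Theorem 7** *In every convex robust game, a trial outputs an $\varepsilon$-robust Nash equilibrium with probability at least $n^{-\Gamma}$, where*
$$\Gamma=O\Big(\frac{\log n}{\varepsilon^2}\log^2\frac{\log n}{\varepsilon}\Big).$$
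*In a linear game, repeating trials until the regrets are at most $\varepsilon$ finds such an equilibrium in expected time $n^{O(\Gamma)}$ times a polynomial in the input length.*

**Proof:** Let $R_1,R_2$ be the mappings of the two players. By Lemma 3 and concavity, Kakutani's theorem applies to
$$(x,y)\mapsto\mathrm{BR}_1\big(R_2^{T+1}(y)\big)\times\mathrm{BR}_2\big(R_1^{T+1}(x)\big).$$
Take a fixed point $(x,y)$, and put $x^*=R_1^{T+1}(x)$ and $y^*=R_2^{T+1}(y)$. Then $x$ is a best response to $y^*$, and $\|x-x^*\|_u\le\varepsilon/2$ by Lemma 4. By (1) and symmetry, $(x^*,y^*)$ is an $\varepsilon/2$-equilibrium.

Let $E_t$ be the event $\mathrm{KL}(R_1^t(x)\|z_t)\le\rho_t$. The event $E_0$ always holds. By Lemma 6, given any history in $E_t$, the event $E_{t+1}$ has probability at least $\frac14e^{-D-2\rho_t}$. Hence
$$\mathbb P(E_T)\ge4^{-T}e^{-TD}n^{-4}.$$
On $E_T$, Pinsker's inequality gives $\|R_1^T(x)-z_T\|_1\le\sqrt{2\rho_T}$. By Lemma 5 ii) and the choice of $T$, every coordinate of the output is within a factor $e^{\varepsilon/16}$ of the corresponding coordinate of $x^*$.

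Allow a further factor $e^{\varepsilon/16}$ for numerical error. With probability $e^{-O(TD)}$, both outputs are then $\varepsilon/8$-close to $x^*$ and $y^*$. By Lemma 3 they form a $7\varepsilon/8$-equilibrium. Since $TD=O(T^2\log^2n/\varepsilon^2)$, this is the first claim.

It remains to implement a trial. It makes $K=\mathrm{poly}(\log n/\varepsilon)$ draws. The objective defining $R$ is $\eta$-strongly convex, and by (2) its minimizer has coordinates at least $e^{-2/\eta}/n$. Convex programming therefore gives each coordinate within a factor $1\pm\kappa$, in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\kappa)$. In Step 2, $R$ is evaluated only at empirical distributions, so errors do not accumulate. For $\kappa\le1/(2K)$, each sequence of draws keeps at least half of its probability. Lemma 5 ii) controls the error in Step 3 once $\kappa\le\varepsilon/(100D)$. Finally, regrets are checked by linear programming. □

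The same running time holds for any convex game whose regrets can be evaluated to accuracy $\varepsilon/16$ in polynomial time. This includes the finite two-player games of Lanzetti et al. (2025).

## 5. The supports of approximate robust Nash equilibria

### 5.1. A sparse Kakutani theorem

Example 1 shows that a given equilibrium need not survive sampling. Nevertheless, some approximate equilibrium is always sparse, for a topological reason.

Let $X=\Delta(\mathcal A_1)\times\dots\times\Delta(\mathcal A_N)$ and $h=\sum_i\log|\mathcal A_i|$. A *test* is a linear form $x\mapsto\langle c,x_i\rangle$, for some $i$ and some $c\in[0,1]^{\mathcal A_i}$.

**Theorem 8** *Let $F:X\rightrightarrows X$ have a closed graph and non-empty convex values, and let $\ell_1,\dots,\ell_m$ be tests. There exist $x\in X$ and $x'\in F(x)$ such that*
$$\max_j|\ell_j(x-x')|\le\varepsilon\qquad\text{and}\qquad\sum_i|\mathrm{supp}\,x_i|\le N+\frac{4h\log(2m)}{\varepsilon^2}.$$

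The correspondence is evaluated at the sparse point itself, and no modulus of continuity is assumed.

**Corollary 9** *Every continuous robust game has an $\varepsilon$-equilibrium with*
$$|\mathrm{supp}\,x|+|\mathrm{supp}\,y|\le2+\frac{4\log(AB)\log(2A+2B)}{\varepsilon^2}.$$

**Proof:** Apply Theorem 8 to $F(x,y)=\mathrm{BR}_1(y)\times\mathrm{BR}_2(x)$, with the tests $u(\cdot,b)$ and $v(a,\cdot)$, and use (1). □

This also gives a slower but deterministic algorithm.

**Corollary 10** *In a linear game, an $\varepsilon$-equilibrium can be found deterministically in time $(n/\varepsilon)^{O(\log^2n/\varepsilon^2)}$ times a polynomial in the input length.*

### 5.2. The second logarithm is necessary

For general continuous uncertainty, the dependence on $n$ in Corollary 9 is exact.

**Proposition 11** *For infinitely many $n$, there is a continuous robust game with at most $n$ actions per player in which every $\frac1{10}$-equilibrium has $|\mathrm{supp}\,y|>(\log_8n)^2$.*

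That construction uses an extremely sensitive uncertainty mapping. Linear messages are far more rigid, as Lemma 3 shows, but they force almost the same supports.

**Theorem 12** *There is $c>0$ such that, for infinitely many $n$, some linear robust game with at most $n$ actions per player has the following property. Every $c(\log\log n)^{-2}$-equilibrium satisfies*
$$|\mathrm{supp}\,y|\ge\frac{c\,\log^2n}{(\log\log n)^6}.$$
*Only player 1 has uncertainty in this game.*

So no support bound of the form $\mathrm{poly}(1/\varepsilon)\,(\log n)^{2-\delta}$ with $\delta>0$ holds for linear games. Enumerating all supports up to the necessary size would take time $n^{(\log n)^{2-o(1)}}$, much more than Theorem 7.

The proof has two steps. The first forces a support almost as large as the *opponent's* number of actions, where a bi-matrix game could force only $O(\varepsilon^{-2})$ times its logarithm.

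**Lemma 13** *Let $q$ be a large power of two and $L=\log_2(256q^2)$. There is a linear game with $\mathbf N$ the identity, $A=O(qL^3)$ and $B=e^{O(qL^3)}$, in which every $10^{-6}L^{-2}$-equilibrium has $|\mathrm{supp}\,y|\ge q$.*

The second makes the players play many copies at once.

**Lemma 14** *Suppose that a linear game with $\mathbf N$ the identity has $|\mathrm{supp}\,y|\ge q$ in every $\varepsilon$-equilibrium. For every even $d$, there is a linear game with $\mathbf N$ the identity, and with at most $(2A)^d$ and $dB$ actions, in which every $\varepsilon/200$-equilibrium has $|\mathrm{supp}\,y|\ge dq/2$.*

**Proof of Theorem 12:** Combine the lemmas with $d=q$. Both players have at most $n=\lceil e^{CqL^3}\rceil$ actions, for a constant $C$, and $L=\Theta(\log\log n)$. The support has size at least $q^2/2$. □

## 6. Conclusion

Uncertainty given by linear messages leaves the time needed to approximate an equilibrium essentially unchanged, while it raises the necessary support from $\log n$ to about $\log^2n$. For $N$ players with continuous robust payoffs, Theorem 8 applied to the tests $u_i(\cdot,a_{-i})$ gives a total support of $O(N^2\log^2n/\varepsilon^2)$.

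Three refinements remain open: derandomizing Theorem 7, removing the factor $\log^2(\log n/\varepsilon)$ from its exponent, and proving Theorem 12 at constant accuracy.

## Appendix A. Deferred Proofs

### A.1. Proof of Theorem 8

We may assume $h>0$. Let $d=\dim X$, and set
$$\beta=\frac{2\log(2m)}\varepsilon,\qquad\eta=\frac\varepsilon{4h},\qquad k=\frac\beta{2\eta}=\frac{4h\log(2m)}{\varepsilon^2}.$$
The polytope $Z=X\times X$ is a product of $2N$ simplices, which we call *blocks*. For $z=(p,q)\in Z$, let $H(z)$ be the sum of the entropies of the blocks, and define
$$\Sigma(z)=\frac1\beta\log\Big(\frac1{2m}\sum_{j,\pm}e^{\pm\beta\ell_j(p-q)}\Big),\qquad\Psi=\Sigma+\eta H.$$
Then
$$\Psi(t,t)\le\varepsilon/2\quad\text{for }t\in X,\qquad\max_j|\ell_j(p-q)|\le\Psi(p,q)+\varepsilon/2.\tag{4}$$

We will push the diagonal of $Z$ into the faces of dimension at most $d+k$, while barely increasing $\Psi$. At a point of such a face where $p$ has full support, $q$ must be sparse.

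**Step 1: on the relative interior of any face, the Hessian of $\Psi$ has at most $k$ non-negative eigenvalues.**

Fix a point $z$ there. Tangent vectors $w$ are supported in $\mathrm{supp}\,z$ and sum to zero in each block. Equip them with the Fisher norm $|w|_z^2=\sum_aw_a^2/z_a$. The Hessian of $\eta H$ is $-\eta|w|_z^2$.

The Hessian of $\Sigma$ is positive semi-definite. It is at most $\beta$ times a convex combination of the forms $\ell_j(w^p-w^q)^2$, where $w=(w^p,w^q)$. Subtracting $1/2$ from the coefficients of a test does not change it on tangent vectors. By Cauchy–Schwarz, $\ell_j(w^p-w^q)^2\le\frac12|w|_z^2$. These forms have rank at most one, so the Hessian of $\Sigma$ has trace at most $\beta/2$ with respect to $|\cdot|_z$. At most $\beta/(2\eta)=k$ of its eigenvalues reach $\eta$.

**Step 2: for each $\kappa>0$ there is a continuous mapping $g=(p,q):X\to Z$ such that, for all $t$,**

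- (a) $\mathrm{supp}\,p(t)$ and $\mathrm{supp}\,q(t)$ are contained in $\mathrm{supp}\,t$;
- (b) $\Psi(g(t))\le\varepsilon/2+\kappa$;
- (c) $g(t)$ lies in a face of dimension at most $d+k$.

Start from $g(t)=(t,t)$, and treat the faces of dimension greater than $d+k$ in order of non-increasing dimension. When a face $\sigma$ is treated, the values of $g$ in its relative interior are moved to its boundary, and the other values stay fixed. This preserves (a) and ends with (c). There are finitely many faces, so it suffices to treat one face with an arbitrarily small increase of $\Psi\circ g$.

Let $I$ be the set of coordinates that are not identically zero on $\sigma$, and put $\mu(z)=\min_{a\in I}z_a$. All faces strictly containing $\sigma$ have been treated, so $g(X)\subset Z':=\sigma\cup\{\mu=0\}$. Fix a small $\delta<1/(2|I|)$ with $\eta\log\delta+\eta h+4<0$.

*The flow.* By Sard's theorem, there are arbitrarily small $\xi$ such that $\Psi+\langle\xi,\cdot\rangle$ has only non-degenerate critical points in the relative interior of $\sigma$. Take one with $\|\xi\|_\infty\le1$. The partial derivatives of $G=\Sigma+\langle\xi,\cdot\rangle$ are then bounded by 2. For the Fisher metric, gradient descent on $G+\eta H$ reads
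$$\dot z_a=z_a\Big(\eta\log z_a-\eta\sum_bz_b\log z_b-\partial_aG+\sum_bz_b\,\partial_bG\Big),$$
where $b$ ranges over the coordinates of $I$ in the block of $a$. By the choice of $\delta$, we have $\dot z_a<0$ whenever $0<z_a\le\delta$.

Multiply this field by a smooth non-negative cutoff that equals 1 on $\{\mu\ge\delta/2\}$ and 0 on $\{\mu\le\delta/4\}$. The resulting flow $\phi_\tau$ on $\sigma$ extends continuously to $Z'$ by the identity. It does not increase $\Psi+\langle\xi,\cdot\rangle$, and no forward orbit leaves $\{\mu<\delta\}$.

Let $\Lambda$ be the set of points whose forward orbit stays in the compact set $\{z\in\sigma:\mu(z)\ge\delta\}$. Each such orbit converges to one of finitely many non-degenerate critical points. The stable manifold of a critical point has dimension equal to the number of positive eigenvalues of the Hessian. By Step 1, $\Lambda$ is therefore contained in countably many smooth submanifolds of dimension at most $k$.

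*Avoiding $\Lambda$.* Let $\hat g:X\to\mathrm{aff}\,\sigma$ be a polynomial approximation of the orthogonal projection of $g$ on $\mathrm{aff}\,\sigma$. The set $\Lambda-\hat g(X)$ is covered by countably many smooth images of manifolds of dimension at most $k+d<\dim\sigma$. It is thus negligible, and there are arbitrarily small $w$ parallel to $\sigma$ such that $\hat g(X)+w$ misses $\Lambda$.

Let $\chi:[0,1]\to[0,1]$ be continuous, equal to 0 on $[0,\delta/4]$ and to 1 on $[\delta/2,1]$. Set
$$g'=g+\chi(\mu(g))\,(\hat g+w-g).$$
We can make $\|g'-g\|_\infty$ as small as we like, in particular less than $\delta/4$. Then only values in the relative interior of $\sigma$ move, and they stay there. Moreover $g'$ misses $\Lambda$, since $\mu(g'(t))\ge\delta$ implies $g'(t)=\hat g(t)+w$.

*Reaching the boundary.* The open sets $\{z\in Z':\mu(\phi_\tau(z))<\delta\}$ increase with $\tau$ and cover the compact set $g'(X)$. So for some $\tau$, the mapping $\phi_\tau\circ g'$ takes its values in $\{\mu<\delta\}$. Compose it with
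$$z_a\mapsto\frac{z_a-\mu(z)}{1-\nu_a\,\mu(z)}\qquad(a\in I),$$
where $\nu_a$ is the number of coordinates of $I$ in the block of $a$. This last mapping is continuous and fixes $\{\mu=0\}$. It sends $\sigma\cap\{\mu<\delta\}$ to the boundary of $\sigma$, moving each coordinate by $O(|I|\delta)$.

The total increase of $\Psi\circ g$ is arbitrarily small when $\delta$, $\xi$ and $g'-g$ are small enough. This completes Step 2.

**Step 3: the fixed point.**

Let $o$ be the barycenter of $X$, let $\Pi$ be the Euclidean projection on $X$, and take $\kappa\in(0,1)$. Kakutani's theorem on $X\times X$ gives $(t,y)$ with
$$t=\Pi\big(t+y-p(t)\big),\qquad y=(1-\kappa)x'+\kappa o\quad\text{for some }x'\in F(q(t)).$$
The first equation says that, within each simplex of $X$, the vector $y-p(t)$ attains its largest coordinate at every element of $\mathrm{supp}\,t$. By (a), its coordinates outside $\mathrm{supp}\,t$ equal those of $y$, which are positive. If the simplex had such a coordinate, all its coordinates of $y-p(t)$ would be positive. This is impossible, as they sum to zero. Hence $t$ has full support, and $y-p(t)$ is constant on each simplex, so it is zero.

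Thus $p(t)=y$ has full support. By (c), the point $x=q(t)$ lies in a face of $X$ of dimension at most $k$, which means $\sum_i|\mathrm{supp}\,x_i|\le N+k$. By (b) and (4), $|\ell_j(x-x')|\le\varepsilon+2\kappa$ for all $j$.

Let $\kappa\to0$ along a sequence for which $(x,x')$ converges. Both the support bound and the relation $x'\in F(x)$ pass to the limit. □

### A.2. Proof of Corollary 10

Let $\tilde x$ be the mixture of $x$ with the uniform distribution, the latter having weight $\varepsilon/8$. Define $\tilde y$ in the same way. Apply Theorem 8 with accuracy $\varepsilon/4$ to $\mathrm{BR}_1(\tilde y)\times\mathrm{BR}_2(\tilde x)$. This gives $x,y$ with supports of size $O(\log^2n/\varepsilon^2)$ such that $(\tilde x,\tilde y)$ is a $3\varepsilon/8$-equilibrium.

Let $K=\lceil64n/\varepsilon^2\rceil$. Round $x$ and $y$ to probability vectors with entries in $\frac1K\mathbb Z$, without enlarging their supports and changing each entry by at most $1/K$. All coordinates of the mixtures are at least $\varepsilon/(8n)$, so the new mixtures are $\varepsilon/8$-close to the old ones. By Lemma 3 they form an $\varepsilon$-equilibrium. There are $(nK)^{O(\log^2n/\varepsilon^2)}$ candidates, and each is checked by linear programming. □

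### A.3. Proof of Proposition 11

We use Hanner polytopes, as in Figiel et al. (1977). Let $K_0=[-1,1]$, and let $K_{j+1}$ be the convex hull of two copies of $K_j\times K_j$ placed in complementary subspaces. The numbers of vertices and facets evolve as $V\mapsto2V^2$ and $F\mapsto4F^2$. So $K=K_j$ is a symmetric polytope of dimension $d=4^j$ with at most $n=8^{2^j}$ vertices and facets. Let $\|\cdot\|$ be the norm with unit ball $K$.

Let $\mathcal B$ be the set of vertices of $K$ and $\mathcal A$ that of its polar. Put $u(a,b)=v(a,b)=(1+\langle a,b\rangle)/2$, and write $\bar x,\bar y$ for the means of mixed actions. Choose $p$ with $\|p\|\le1/10$ at distance $r>0$ from the union of the convex hulls of all sets of $d$ vertices of $K$. Set $\mathcal Q(x)=\{x\}$ and $\mathcal P(y)=\{z(y)\}$, where $z(y)$ is continuous in $y$ and has mean
$$w=\frac{p-\bar y}{\max(r,\|p-\bar y\|)}.$$
A triangulation of $K$ on its vertices provides such a $z$.

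Suppose that a $\frac1{10}$-equilibrium has $|\mathrm{supp}\,y|\le d$. Then $\|w\|=1$, so the condition for player 1 gives $\langle\bar x,w\rangle\ge4/5$. Since $w\in K$, the condition for player 2 gives $\langle\bar x,\bar y\rangle\ge3/5$. But $\langle\bar x,w\rangle>0$ also implies $\langle\bar x,\bar y\rangle<\langle\bar x,p\rangle\le1/10$, a contradiction. □

### A.4. Proof of Lemma 13

Each useful action of player 2 will be a point of a grid and will carry one of $q$ *tags*. The messages lead player 1 to report the logarithms of the weights of the tags. Player 2 is paid for imitating this report, and the tag of her action is one that it shows to be lightest. In equilibrium the lightest tag is then heavy, so all tags are used.

Let $G=128q$ and $\mathcal G=\{0,\dots,G\}^q$, equipped with the $\ell_1$ distance. Its diameter is $2^{L-1}$. For $b\in\mathcal G$, write $|b|=\sum_eb_e$, and let the tag $e(b)$ be the first index at which $b$ is minimal.

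**Fingerprints.** Let $K(\rho)=\frac1L\sum_{j=1}^L\exp(-\rho/2^j)$. There are $I=O(qL^3)$ mappings $\chi_i:\mathcal G\to\{\pm1\}$ with
$$\Big|\frac1I\sum_i\chi_i(r)\chi_i(b)-K(\|r-b\|_1)\Big|\le\frac1{50L}\qquad\text{for all }r,b\in\mathcal G.\tag{5}$$
To see this, we use random parities (Kushilevitz et al., 2000) and subsample them (Newman, 1991). Write points of $\mathcal G$ in unary, so that $\ell_1$ distance becomes Hamming distance. Draw $j$ uniformly from $\{1,\dots,L\}$, select each position independently with probability $(1-\exp(-2^{-j}))/2$, and let $\chi$ be the $\pm1$ parity of the selected bits. Then $\mathbb E\chi(r)\chi(b)=K(\|r-b\|_1)$. Hoeffding's inequality and a union bound over the $\exp(O(qL))$ pairs give (5).

**The game.** Let $\mathcal A=\{1,\dots,I\}\times\{\pm1\}$. For a *report* $r\in\mathcal G$, let $x^r\in\mathcal X$ be uniform on the pairs $(i,\chi_i(r))$. Put $Q=q^2$, $\Lambda=100q|\mathcal G|Q^G$ and
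$$w(r,b)=\frac12-\frac1{6L}\sum_{j=1}^L\mathrm{clip}\Big(\frac{|r|-|b|}{2^j}\Big)\in\Big[\frac13,\frac23\Big],$$
where $\mathrm{clip}$ is the projection on $[-1,1]$. The message has one coordinate for each $(r,k)\in\mathcal G\times\{1,\dots,q\}$. Player 2 has three kinds of actions. Against $a=(i,\sigma)$, they are defined as follows.

| Action of player 2 | $u$ | $v$ | $\mathbf M_{r,k}$ |
|---|---|---|---|
| *real* $b\in\mathcal G$ | $1$ | $(3+\sigma\chi_i(b))/4$ | $w(r,b)-Q^{G-1-r_{e(b)}}$ |
| *phantom* $U\in\{0,1\}^{\mathcal A}$ | $U_a$ | $0$ | $\langle x^r,U\rangle$ |
| *slack* $(r',k')\in\mathcal G\times\{1,\dots,q\}$ | $0$ | $0$ | $-\Lambda$ if $(r',k')=(r,k)$, else $0$ |

The numbers of actions are as claimed. Let $\varepsilon=10^{-6}L^{-2}$, and suppose that $(x,y)$ is an $\varepsilon$-equilibrium with $|\mathrm{supp}\,y|<q$. Real actions pay player 2 at least $1/2$, so her other actions have total weight $\alpha\le2\varepsilon$.

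Write $\mathbf M_{r,k}y=\gamma_r-\Lambda y_{(r,k)}$, and put $\gamma^*=\max_r\gamma_r$. Let $\tau_e$ be the total weight of the real actions with tag $e$. Then
$$\gamma_r=\sum_{b\in\mathcal G}y_bw(r,b)-\sum_e\tau_eQ^{G-1-r_e}+\alpha_r,\qquad\text{with }\alpha_r\in[0,\alpha].\tag{6}$$

**Step 1: if $U\in[0,7/8]^{\mathcal A}$ satisfies $\langle x^r,U\rangle\ge\gamma_r$ for all $r$, then $\langle x,U\rangle\ge\gamma^*-\varepsilon$.**

Fix $r$. As $|\mathrm{supp}\,y|<q$, some $k$ has $y_{(r,k)}=0$. The table shows that $u(x^r,\cdot)\ge\mathbf M_{r,k}$ on every pure action. So $u(x^r,z)\ge\gamma_r$ for all $z\in\mathcal P(y)$. Since $x$ has regret at most $\varepsilon$, we get $\underline u(x,y)\ge\gamma^*-\varepsilon$.

Given $U$, define $z\in\mathcal Y$ as follows. The slack action $(r,k)$ gets weight $y_{(r,k)}+(\langle x^r,U\rangle-\gamma_r)/\Lambda$. These weights are non-negative, and their sum $\zeta$ is at most $\alpha+1/100\le1/8$. The remaining weight $1-\zeta$ goes to a distribution of phantoms with mean $U/(1-\zeta)\in[0,1]^{\mathcal A}$. Then $\mathbf Mz=\mathbf My$ and $u(x,z)=\langle x,U\rangle$. Hence $\langle x,U\rangle\ge\underline u(x,y)$.

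**Step 2: good reports are close to the true one.**

Define $s\in\mathcal G$ by letting $s_e$ be the least integer in $\{0,\dots,G\}$ with $\tau_eQ^{G-s_e}\le1$. For $r=s$, the second sum in (6) is at most $q/Q=1/q$. Therefore
$$1/4\le\gamma_s\le\gamma^*\le3/4.$$
Let $\delta=1/(1000L)$, and call $r$ *good* if $\gamma_r\ge\gamma^*-\delta$. If $r_e\le s_e-2$ for some $e$, then the second sum in (6) exceeds 1 by minimality of $s_e$, and $\gamma_r<0$. So good reports satisfy $r_e\ge s_e-1$ for all $e$.

Let $W\ge32q$ be the least power of two such that the real actions within distance $W$ of $s$ have weight at least $1/2$. Then $W\le2^{L-1}$.

Suppose that $|r|\ge|s|+W/16$. For every $b$, each clipped term in $w(r,b)$ is at least the corresponding term in $w(s,b)$. If $\|b-s\|_1\le W$, the term with $2^j=2W$ is larger by at least $1/32$. By (6), for large $q$,
$$\gamma_r\le\gamma_s-\frac1{384L}+\frac1q+\alpha<\gamma^*-\delta,$$
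so $r$ is not good. Every good report therefore satisfies
$$\|r-s\|_1\le|r|-|s|+2q\le W/8.\tag{7}$$

**Step 3: $W=32q$.**

Suppose that $W>32q$. Call a real action *far* if its distance to $s$ exceeds $W/2$. By minimality of $W$, far actions have weight at least $1/2-\alpha\ge2/5$. Define $f\in[-\frac12,\frac12]^{\mathcal A}$ by
$$f_a=\sum_{b\text{ far}}y_b\big(v(a,s)-v(a,b)\big).$$
Player 2 could move all the far weight to $s$, so $\langle x,f\rangle\le\varepsilon$.

Let $r$ be good and $b$ far. By (7), $\|r-b\|_1\ge3W/8$. Every term of $K$ is decreasing. Keeping only the term with $2^j=W$ and using (5),
$$v(x^r,s)-v(x^r,b)\ge\frac1{4L}\Big(\exp(-\tfrac18)-\exp(-\tfrac38)-\frac2{50}\Big)\ge\frac1{40L}.$$
Thus $\langle x^r,f\rangle\ge\theta:=1/(100L)$ for every good $r$.

Put $U_a=\gamma^*+\delta(f_a-\theta)$. Its entries are within $\delta$ of $\gamma^*$, so they lie in $[0,7/8]$. For good $r$ we have $\langle x^r,U\rangle\ge\gamma^*\ge\gamma_r$. For other $r$ we have $\langle x^r,U\rangle\ge\gamma^*-\delta>\gamma_r$. Step 1 now gives $\delta(\varepsilon-\theta)\ge-\varepsilon$, so $\delta\theta\le2\varepsilon$. This is false, since $\delta\theta=10\varepsilon$.

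**Step 4: all tags are used.**

Among the real actions within distance $32q$ of $s$, some tag $e$ has weight at least $1/(2q)>1/Q$. Hence $s_e=G$. Let $b$ be one of these actions with tag $e$. Its smallest coordinate is $b_e\ge G-32q$, so $s_{e'}\ge G-64q>0$ for every $e'$.

A tag of weight zero would have $s_{e'}=0$. So all $q$ tags have positive weight, which contradicts $|\mathrm{supp}\,y|<q$. □

### A.5. Proof of Lemma 14

We spread player 2 over $d$ copies with the subset game of Althöfer (1994), as in Babichenko et al. (2016). Player 2 chooses $(i,b)\in\{1,\dots,d\}\times\mathcal B$. Player 1 chooses $(a_1,\dots,a_d)\in\mathcal A^d$ and a set $J$ of $d/2$ copies. The payoffs are
$$u'=\tfrac9{10}\mathbf 1[i\in J]+\tfrac1{10}u(a_i,b),\qquad v'=\tfrac9{10}\mathbf 1[i\notin J]+\tfrac1{10}v(a_i,b).$$
The message of $(i,b)$ has $d$ blocks. The $i$-th block is $(1,\mathbf M(b))$, and the others are zero.

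For mixed actions $x,y$, let $x^i$ be the law of $a_i$, let $\pi_i$ be the probability of copy $i$, and let $y^i$ be the conditional law of $b$ when $\pi_i>0$. The message reveals exactly $\pi$ and the vectors $\mathbf My^i$. Hence
$$\underline u'(x,y)=\tfrac9{10}\,\mathbb E\,\pi(J)+\tfrac1{10}\sum_i\pi_i\,\underline u(x^i,y^i).$$

Let $(x,y)$ be an $\varepsilon'$-equilibrium, with $\varepsilon'=\varepsilon/200$. Player 1 can change all the $x^i$ while keeping the law of $J$. Player 2 can change all the $y^i$ while keeping $\pi$. So the $\pi$-average of each player's regret at $(x^i,y^i)$ is at most $10\varepsilon'$. By Markov's inequality, the set $E$ of copies with $\pi_i>0$ in which $(x^i,y^i)$ is an $\varepsilon$-equilibrium satisfies $\pi(E)\ge9/10$.

Player 2 secures $9/20$ by choosing the copy uniformly, so $\mathbb E\,\pi(J)\le\frac12+\frac19+\frac{10}9\varepsilon'$. Player 1 can switch to any fixed set of $d/2$ copies. Every such set therefore has weight at most $\frac12+\frac19+\frac{20}9\varepsilon'<\frac9{10}$.

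It follows that $|E|>d/2$. Each copy in $E$ contributes at least $q$ actions to the support of $y$. □
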